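\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\scp}[2]{\langle{#1},{#2}\rangle}
\newcommand{\mleq}{\preccurlyeq}
\DeclarePairedDelimiter{\norm}{\|}{\|}
\DeclareMathOperator{\rg}{rg}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\sign}{sign}

\title{Accelerating adjoint free random descent\\ by replaying its directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
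\maketitle

\begin{abstract}
Random descent solves least squares problems by exact linesearches along independent random directions. We ask whether the directions should be independent and whether the linesearch should be exact. Giving up either property alone gains at most a constant factor, but giving up both accelerates the method. If one random orthonormal basis is replayed with over-relaxed steps, the number of sweeps that halve the error drops from $\kappa^2$ to $\kappa\bar\kappa$, where $\kappa$ is the condition number and $\bar\kappa$ is a root mean square condition number. Under a spread condition on the singular values we prove matching upper and lower bounds for every relaxation parameter. For Gaussian matrices the optimum is of order $\kappa^{3/2}$. For an arbitrary basis it suffices to randomize the order once: for every positive definite $d\times d$ matrix $G$ with unit diagonal, successive over-relaxation in a fixed random order halves the error in $O\big(\norm{G}(\norm{G^{-1}}\max_i(G^{-1})_{ii})^{1/2}\log d\big)$ sweeps. Thus, up to a logarithm, Young's square root speedup holds whenever $G$ and the diagonal of its inverse are bounded, without consistent ordering or sign conditions.
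\end{abstract}

\noindent\textbf{Keywords:} randomized algorithms, least squares problems, successive over-relaxation

\noindent\textbf{AMS subject classifications:} 65F10, 68W20, 60B20

\section{Introduction}

\subsection{Problem statement}

We study the problem
\begin{align*}
\min_{v\in\RR^d}\tfrac12\norm{Av-b}^2,\qquad A\in\RR^{m\times d},\quad b\in\RR^m,
\end{align*}
in the setting of Lorenz, Schneppe and Tondji~\cite{LST}:
\begin{itemize}
\item The map $v\mapsto Av$ is available, but its adjoint is not.
\item Only a few vectors of length $d$ or $m$ fit into memory.
\end{itemize}
Throughout, $d\geq2$ and $A$ has full column rank, with singular values $\sigma_1\geq\dots\geq\sigma_d>0$. The system may be inconsistent. We denote the minimizer by $\hat v$ and call $r=A(v-\hat v)$ the error of $v$.

A relaxed linesearch along $x\neq0$ is the step
\begin{align}\label{eq:step}
v\leftarrow v-\omega\,\frac{\scp{Av-b}{Ax}}{\norm{Ax}^2}\,x .
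\end{align}
It does not increase the residual for $0\leq\omega\leq2$, and it costs one evaluation of $A$ if the residual is updated along with $v$. The random descent method (RD) of~\cite{LST} takes $\omega=1$ and a fresh random $x$ in each step. The following standard observation (cf.~\cite{GR,RT}) suggests that there is nothing to gain from other values of $\omega$.

\begin{lemma}\label{lem:fresh}
Let the directions be independent copies of $x$, let $M=\EE(xx^T/\norm{Ax}^2)$, and let $\alpha$ be the smallest eigenvalue of $AMA^T$ on $\rg(A)$. For $\omega=1$ the error after $k$ steps satisfies $\EE\norm{r^k}^2\leq(1-\alpha)^k\norm{r^0}^2$. On the other hand, there is $r^0\neq0$ such that $\EE\norm{r^k}\geq(1-2\alpha)^k\norm{r^0}$ for every deterministic sequence of parameters $\omega_k\in[0,2]$.
\end{lemma}
\begin{proof}
The matrix $AMA^T$ is the mean of the orthogonal projection onto the span of $Ax$. This gives the first claim, and also $\alpha\leq1/d$. Moreover, $\EE r^{k+1}=(I-\omega_kAMA^T)\EE r^k$. Take for $r^0$ an eigenvector for $\alpha$ and use $\EE\norm{r^k}\geq\norm{\EE r^k}$.
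\end{proof}

The proof relies on independence. This leads to our question: \emph{does over-relaxation help if the random directions are drawn once and then replayed?} The resulting method is Algorithm~\ref{alg:replay}. It has no momentum term, and its directions do not depend on the data.

\begin{algorithm}
\caption{Random descent with replay}\label{alg:replay}
\begin{algorithmic}
\STATE Fix $\omega\in(0,2)$, draw an ordered basis $x_1,\dots,x_d$ of $\RR^d$, and set $v=0$
\WHILE{not stopped}
\STATE apply~\eqref{eq:step} with $x=x_1,\dots,x_d$, in this order (one \emph{sweep})
\ENDWHILE
\end{algorithmic}
\end{algorithm}

For a given basis, let $N(\omega)$ be the least number of sweeps that reduces $\norm{r}$ by a factor of two for every initial error. Our answer involves the two numbers
\begin{align*}
\kappa=\frac{\sigma_1}{\sigma_d},\qquad
\bar\kappa=\Big(\frac1d\sum_{j=1}^{d-1}\frac{\sigma_1^2}{\sigma_j^2}\Big)^{1/2}\leq\kappa .
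\end{align*}
Suppose that the standard deviation of the $\sigma_j^2$ is comparable to $\sigma_1^2$. Then RD with spherical directions needs the work of about $\kappa^2$ sweeps, and so does the replay of a random orthonormal basis with $\omega=1$. With the best $\omega$, the replay needs about $\kappa\bar\kappa$ sweeps.

\subsection{Related work}

RD contains randomized coordinate descent~\cite{LL} and is a sketch-and-project method~\cite{GR}. Momentum reduces the work of such methods to that of $O(\kappa)$ sweeps~\cite{LS,NS}. Lower bounds for methods that use only function values are proved in~\cite{Dorn}, and lower bounds for general adjoint free methods in~\cite{DEM,HHT}.

Algorithm~\ref{alg:replay} is successive over-relaxation (SOR) for the Gram matrix $G$ of the normalized vectors $Ax_i$. Write $G=I+L+L^T$ with $L$ strictly lower triangular, and let $\mu=\lambda_{\min}(G)$. Young~\cite{Young} showed that over-relaxation improves the asymptotic rate from order $\mu$ to order $\sqrt\mu$ if $G$ is consistently ordered. Kahan~\cite{Kahan} obtained the same order if the off-diagonal entries are nonpositive. A third classical sufficient condition is that
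\begin{align}\label{eq:classical}
\norm{(\tfrac12I+L)^Tz}^2\leq\Gamma^2\,z^TGz\quad\text{for all }z
\end{align}
with a moderate constant $\Gamma$. This gives $O(\Gamma/\sqrt\mu)$ sweeps, see~\cite{SN,Hackbusch}. None of these results explains the case of a random basis. There $G$ is dense, its entries have both signs, and $\Gamma$ is at least of order $\mu^{-1/2}$ (Remark~\ref{rem:compare}).

For general $G$, Oswald~\cite{Oswald} proved a bound that holds for every ordering. The closest work to ours is that of Oswald and Zhou~\cite{OZ}. They remove a logarithm from Oswald's bound, either by reshuffling in each sweep or by a suitable fixed permutation. These bounds are at least of order $1/\mu$ for every $\omega$. Sun and Ye~\cite{SY} showed that a bad fixed order can be much slower than independent sampling. We are not aware of an earlier result in which a random order or a random basis makes SOR accelerate.

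Two of our tools are borrowed. The passage from a resolvent bound to decay in Theorem~\ref{thm:det} is a discrete version of an argument of Wei~\cite{Wei}. The dyadic splitting of the triangular part in Theorem~\ref{thm:order} is the classical device behind logarithmic bounds such as that of~\cite{Oswald}. We use that it becomes a martingale when the order is random.

\subsection{Contribution}

\begin{itemize}
\item We bound $N(\omega)$ from above and below for every basis and every $\omega$. The upper bound needs only a quadratic form version of~\eqref{eq:classical} (Theorem~\ref{thm:det}).
\item We show that in a random order this weaker condition is controlled by $\norm{G}$ and the \emph{diagonal} of $G^{-1}$ (Theorem~\ref{thm:order}). This accelerates RD with coordinate or Rademacher directions in $O(m+d)$ storage. Up to logarithms, it also extends Young's speedup to all matrices that are spectrally equivalent to a discrete Laplacian in two or three dimensions.
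\item For a random orthonormal basis we determine the whole function $N(\omega)$ up to constant factors (Theorem~\ref{thm:haar}). In particular, classical SOR for Gaussian least squares problems has the optimal exponent $3/2$ (Corollary~\ref{cor:gauss}).
\end{itemize}
These results describe what linesearches alone achieve. They reach the rate of momentum methods when $\bar\kappa$ is bounded, and do not surpass it. The spread condition in our sharp result excludes operators with rapidly decaying singular values.

\section{Notation and basic results}

We write $\norm{\cdot}$ for the Euclidean and the spectral norm, $\norm{\cdot}_F$ and $\scp{\cdot}{\cdot}_F$ for the Frobenius norm and inner product, $\mleq$ for the Loewner order, $\circ$ for the entrywise product, and $e_i$ for the coordinate vectors. For positive definite $G$ we put $\norm{z}_G^2=z^*Gz$ and use the same symbol for the induced operator norm. Real matrices also act on $\CC^d$, which does not change their norms. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

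Let $H=A^TA$. For an ordered basis $x_1,\dots,x_d$ let $a_i=Ax_i/\norm{Ax_i}$ and $G=(\scp{a_i}{a_j})_{ij}=I+L+L^T$. Every positive definite matrix with unit diagonal arises in this way. We set
\begin{align*}
\mu=\lambda_{\min}(G),\qquad K=\tfrac12(L-L^T),\qquad B=\tfrac12I+L=\tfrac12G+K,\qquad \eta=\frac1\omega-\frac12 .
\end{align*}
The exact linesearch has $\eta=1/2$, and $\eta\to0$ as $\omega\to2$.

\begin{lemma}\label{lem:sweep}
Write the error as $r=\sum_iy_ia_i$, so that $\norm{r}=\norm{y}_G$. A sweep maps $y$ to $Ty=y-\Delta$, where
\begin{align}\label{eq:sweep}
(\eta I+B)\Delta=Gy .
\end{align}
For all $y\in\CC^d$ we have
\begin{align}\label{eq:energy}
\norm{y}_G^2-\norm{Ty}_G^2=2\eta\norm{\Delta}^2 .
\end{align}
In particular $\norm{T}_G<1$, and $N(\omega)=\min\{n:\norm{T^n}_G\leq\frac12\}$ is finite.
\end{lemma}
\begin{proof}
Since $A\hat v-b\perp\rg(A)$, step $i$ subtracts $\omega\scp{r}{a_i}a_i$ from the current error. Hence $\Delta_i=\omega\big((Gy)_i-\sum_{j<i}G_{ij}\Delta_j\big)$, which is~\eqref{eq:sweep}. The left side of~\eqref{eq:energy} equals $2\operatorname{Re}(\Delta^*Gy)-\Delta^*G\Delta$. Insert~\eqref{eq:sweep} and use $B+B^T=G$.
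\end{proof}

We need four known concentration inequalities. As usual, $\norm{Z}_{\psi_2}\leq a$ means $\EE\exp(Z^2/a^2)\leq2$.
\begin{enumerate}
\item[(F1)] \cite[Corollary~1.3]{Tropp} Let $Z_k$ be a finite sequence of $d\times d$ martingale differences with $\norm{Z_k}\leq R$. The probability that $\norm{\sum Z_k}\geq t$, while both $\norm{\sum\EE_{k-1}Z_kZ_k^T}$ and $\norm{\sum\EE_{k-1}Z_k^TZ_k}$ are at most $V$, is bounded by $2d\exp(-t^2/(2V+2Rt/3))$.
\item[(F2)] \cite[Corollary~7]{Jin} Let $Z_j\in\RR^n$ be independent and centered, with $\PP(\norm{Z_j}\geq t)\leq2\exp(-t^2/(2c_j^2))$ for all $t>0$. Then $\norm{\sum Z_j}^2\leq C\log(2n/\delta)\sum c_j^2$ with probability at least $1-\delta$.
\item[(F3)] \cite[Theorems~5.1.4 and~5.2.7]{Vershynin} A $1$-Lipschitz function $f$ on the unit sphere of $\RR^n$, or on $SO(n)$ with the Frobenius metric, satisfies $\norm{f-\EE f}_{\psi_2}\leq C/\sqrt n$ under the uniform distribution.
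\item[(F4)] \cite[Theorem~6.2.1]{Vershynin} For a Rademacher vector $x$ and a symmetric matrix $P$ we have $\PP(|x^TPx-\trace P|\geq t)\leq2\exp(-c\min\{t^2/\norm{P}_F^2,\,t/\norm{P}\})$.
\end{enumerate}

\section{Convergence results}

The analysis rests on the two quantities
\begin{align*}
\beta=\max_{0\neq z\in\CC^d}\frac{|z^*Bz|}{\norm{z}_G^2},\qquad
\gamma=\max_{0\neq z\in\CC^d}\frac{|z^*Bz|}{\norm{z}\,\norm{z}_G}.
\end{align*}
They satisfy $\frac12\leq\beta\leq\gamma/\sqrt\mu$, and $\frac12\leq\gamma\leq\Gamma$ for any $\Gamma$ as in~\eqref{eq:classical}. The matrix $G^{-1/2}BG^{-1/2}$ is $\frac12I$ plus a skew-symmetric matrix. It is therefore normal, and both its norm and its spectral radius equal $\beta$.

\subsection{A fixed basis in a fixed order}

\begin{theorem}\label{thm:det}
For every ordered basis and every $\omega\in(0,2)$,
\begin{align*}
\frac14\Big(\frac\eta\mu+\frac{\beta^2\mu}{\eta}\Big)\leq N(\omega)\leq36\Big(\frac\eta\mu+\frac{\gamma^2}{\eta}\Big).
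\end{align*}
In particular, $\beta/2\leq\min_\omega N(\omega)\leq72\gamma/\sqrt\mu$.
\end{theorem}
\begin{proof}
\emph{Resolvent bound.} We first show that
\begin{align}\label{eq:resolvent}
\norm{(\zeta I-T)^{-1}}_G\leq R:=9\Big(\frac\eta\mu+\frac{\gamma^2}\eta\Big)\qquad\text{for }|\zeta|=1 .
\end{align}
Let $(\zeta I-T)z=f$ with $\norm{f}_G=1$. Put $s=|\zeta-1|$ and $\Delta=z-Tz\neq0$. Then
\begin{align}\label{eq:two}
f=(\zeta-1)z+\Delta,\qquad Gz=(\eta I+B)\Delta .
\end{align}
With $R_1=\eta/\mu+\beta$ this gives $\norm{z}_G\leq R_1\norm{\Delta}_G\leq R_1(1+s\norm{z}_G)$. Hence $\norm{z}_G\leq6R_1$ if $s\leq5/(6R_1)$.

Now let $s>5/(6R_1)$. From~\eqref{eq:two} we obtain
\begin{align}\label{eq:tested}
\Delta^*Gf=(\zeta-1)\big(\eta\norm{\Delta}^2+\Delta^*B\Delta\big)+\norm{\Delta}_G^2 .
\end{align}
The left side has modulus at most $\norm{\Delta}_G$. Divide by $\zeta-1$ and take real parts. Since $\operatorname{Re}(\Delta^*B\Delta)=\frac12\norm{\Delta}_G^2$ and $\operatorname{Re}\frac1{\zeta-1}=-\frac12$, we find $s\eta\norm{\Delta}^2\leq\norm{\Delta}_G$. Using this in~\eqref{eq:tested} gives $\norm{\Delta}_G^2\leq2\norm{\Delta}_G+s\gamma\norm{\Delta}\norm{\Delta}_G$, and thus
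\begin{align*}
\norm{\Delta}_G\leq2+\gamma\sqrt{s\norm{\Delta}_G/\eta}\leq2+\frac12\norm{\Delta}_G+\frac{s\gamma^2}{2\eta}.
\end{align*}
So $\norm{\Delta}_G\leq4+s\gamma^2/\eta$, and~\eqref{eq:two} yields $\norm{z}_G\leq5/s+\gamma^2/\eta\leq6R_1+\gamma^2/\eta$. In both cases~\eqref{eq:resolvent} follows, because $2\beta\leq2\gamma/\sqrt\mu\leq\eta/\mu+\gamma^2/\eta$. The last inequality also shows $R\geq9$.

\emph{Upper bound.} Let $y^k=T^ky^0$ and $g^k=\min\{k,n\}\,y^k$ for $k\geq0$. Then $g^0=0$, and $g^{k+1}-Tg^k$ equals $y^{k+1}$ for $k<n$ and vanishes for $k\geq n$. On the unit circle we therefore have
\begin{align*}
(\zeta I-T)\sum_{k\geq0}g^k\zeta^{-k}=\sum_{k=0}^{n-1}y^{k+1}\zeta^{-k}.
\end{align*}
By Parseval's identity, \eqref{eq:resolvent} and the monotonicity of $\norm{y^k}_G$,
\begin{align*}
\frac{n^3}3\norm{y^n}_G^2\leq\sum_{k\geq0}\norm{g^k}_G^2\leq R^2n\norm{y^0}_G^2 .
\end{align*}
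Hence $N(\omega)\leq\lceil2\sqrt3R\rceil\leq4R$.

\emph{Lower bound.} Let $n=N(\omega)$. We have $\sum_{k\geq0}T^k=G^{-1}(\eta I+B)$. The $G$-norm of the left side is at most $2n$. That of the right side is $\norm{G^{-1/2}(\eta I+B)G^{-1/2}}$, and the symmetric part of this matrix is $\eta G^{-1}+\frac12I$. Thus $n\geq\eta/(2\mu)$.

Next choose $z$ with $\norm{z}_G=1$ and $z^*B=wz^*G$, where $|w|=\beta$ and $\operatorname{Re}w=\frac12$. Let $y^k=T^kz$, $\Delta^k=y^k-y^{k+1}$ and $\xi_k=z^*Gy^k$. Multiplying~\eqref{eq:sweep} by $z^*$ gives
\begin{align*}
w\,\xi_{k+1}=(w-1)\,\xi_k+\eta\,z^*\Delta^k .
\end{align*}
Here $|w-1|=|w|$, $\xi_0=1$ and $\norm{z}\leq\mu^{-1/2}$. Moreover, $\sum_k\norm{\Delta^k}^2\leq1/(2\eta)$ by~\eqref{eq:energy}. Consequently
\begin{align*}
\frac12\geq|\xi_n|\geq1-\frac{\eta}{\beta\sqrt\mu}\sum_{k<n}\norm{\Delta^k}\geq1-\Big(\frac{\eta n}{2\beta^2\mu}\Big)^{1/2},
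\end{align*}
that is, $n\geq\beta^2\mu/(2\eta)$. The average of the two lower bounds is the claim.
\end{proof}

\begin{remark}[Replay alone does not help]
The theorem gives $N(1)\geq1/(8\mu)$. RD with independent uniform draws from the same basis has $\alpha=\mu/d$ in Lemma~\ref{lem:fresh}, so it needs the work of only $O(1/\mu)$ sweeps.
\end{remark}

\begin{remark}[No spectral information is needed]
In round $j=1,2,\dots$, perform $2^j$ sweeps with each of the values $\eta=2^i$, $|i|\leq j$. Let $n_*=\gamma/\sqrt\mu$. The value $\gamma\sqrt\mu$ lies in $[1/(4n_*),n_*]$. Once $2^j\geq4n_*$, one of the tested values is within a factor of two of it, and for this value $N(\omega)\leq90n_*$. The other sweeps do not increase the error. Hence $O(n\log n)$ sweeps with $n=2+n_*\log(1/\varepsilon)$ reduce the error by a factor $\varepsilon\leq\frac12$.
\end{remark}

\subsection{A fixed basis in random order}

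Now we shuffle a given basis once. The relevant quantity is
\begin{align*}
\nu=\max_i\,(G^{-1})_{ii},\qquad 1\leq\nu\leq1/\mu\leq d\nu .
\end{align*}
Geometrically, $\nu^{-1/2}$ is the least distance of one vector $a_i$ from the span of the others. In regression, $\nu$ is called the largest variance inflation factor.

\begin{theorem}\label{thm:order}
Let any basis be put in uniformly random order. With probability at least $1-1/d$ we have $\gamma\leq C\norm{G}\sqrt\nu\log d$. In this event the choice $\eta=\norm{G}\sqrt{\nu\mu}\log d$ gives
\begin{align*}
N(\omega)\leq C\norm{G}\sqrt{\frac\nu\mu}\,\log d .
\end{align*}
\end{theorem}
\begin{proof}
We keep the original labels of the basis vectors. Then $K_{ij}=G_{ij}/2$ if $i$ comes after $j$, and $K_{ij}=-G_{ij}/2$ if $i$ comes before $j$.

\emph{Step 1: a martingale.} Give each index $i$ a sequence of independent random signs $\epsilon_{i1},\epsilon_{i2},\dots$ and sort the sequences lexicographically. This produces a uniformly random order. Let $E_l=\diag(\epsilon_{1l},\dots,\epsilon_{dl})$. For $l\geq0$ let $F_l$ have the entry $G_{ij}$ if $i\neq j$ and the first $l$ signs of $i$ and $j$ agree, and the entry zero otherwise. Up to a permutation, $I+F_l$ is a direct sum of principal submatrices of $G$. As $\norm{G}\geq1$, this implies $\norm{F_l}\leq\norm{G}$.

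The $(i,j)$ entry of $E_lF_{l-1}-F_{l-1}E_l$ is $4K_{ij}$ if the signs of $i$ and $j$ first differ at position $l$, and it is zero otherwise. Let $\ell=\lceil4\log_2d\rceil$. Except with probability $1/(2d^2)$, any two sequences differ within the first $\ell$ positions, and then
\begin{align}\label{eq:dyadic}
K=\tfrac14(Y-Y^T),\qquad\text{where } Y=\sum_{l=1}^{\ell}E_lF_{l-1}.
\end{align}

\emph{Step 2: the columns of the $F_l$.} We claim that, except with probability $1/(4d)$,
\begin{align}\label{eq:columns}
\sum_{l=0}^{\ell-1}\norm{G^{-1/2}F_le_i}^2\leq C\nu\norm{G}\log d\qquad\text{for all }i .
\end{align}
Fix $i$ and condition on its signs. For $j\neq i$ let $\chi_j\in\{0,1\}^\ell$ indicate, for $l=0,\dots,\ell-1$, whether the first $l$ signs of $i$ and $j$ agree. The $\chi_j$ are independent with mean $\bar\chi=(2^{-l})_l$, and $\PP(\norm{\chi_j}^2>k)\leq2^{-k}$ for integers $k\geq0$. The sum in~\eqref{eq:columns} is the squared norm of
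\begin{align*}
\sum_{j\neq i}G_{ij}\,\chi_j\otimes G^{-1/2}e_j .
\end{align*}
The mean of this vector is $\bar\chi\otimes(G^{1/2}e_i-G^{-1/2}e_i)$, which has norm at most $3\sqrt\nu$. The centered summands satisfy the hypothesis of (F2) with $c_j^2=C\nu G_{ij}^2$, and $\sum_jG_{ij}^2=(G^2)_{ii}\leq\norm{G}$. Applying (F2) with $\delta=1/(4d^2)$ for each $i$ proves the claim.

\emph{Step 3: one spectral scale.} Fix $h>0$. The matrix $W=(G+hI)^{-1/2}$ satisfies $W^2\mleq G^{-1}$ and $W^2\mleq I/h$. If the signs are revealed one at a time, in order of increasing $l$, then
\begin{align*}
WYW=\sum_{l=1}^\ell\sum_{i=1}^d\epsilon_{il}\,(We_i)(WF_{l-1}e_i)^T
\end{align*}
is a sum of martingale differences of norm at most $R=\norm{G}\sqrt{\nu/h}$. On the event~\eqref{eq:columns} the two quadratic variations satisfy
\begin{align*}
\sum_{l,i}\norm{WF_{l-1}e_i}^2\,We_ie_i^TW&\mleq C\nu\norm{G}\log d\;W^2,\\
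\sum_{l,i}\norm{We_i}^2\,WF_{l-1}e_ie_i^TF_{l-1}W&\mleq\nu\sum_lWF_{l-1}^2W\mleq\nu\ell\norm{G}^2W^2 .
\end{align*}
Both have norm at most $CR^2\log d$. By (F1), the probability that~\eqref{eq:columns} holds and
\begin{align}\label{eq:scale}
\norm{WYW}\leq C\norm{G}\sqrt{\nu/h}\,\log d
\end{align}
fails is at most $1/(4d^2)$, provided the constant in~\eqref{eq:scale} is large enough.

\emph{Step 4: all scales.} With probability at least $1-1/d$ we have~\eqref{eq:dyadic}, and also~\eqref{eq:scale} for all $h=2^{-k}/\nu$ with $0\leq k\leq\lceil\log_2d\rceil$. Let $z\in\CC^d$ be a unit vector and $t=\norm{z}_G^2\geq1/(d\nu)$. If $t\geq1/\nu$, then
\begin{align*}
|z^*Yz|\leq\ell\norm{G}\leq\ell\norm{G}\sqrt{\nu t}.
\end{align*}
Otherwise one of the listed $h$ satisfies $h\leq t\leq2h$, and
\begin{align*}
|z^*Yz|\leq(t+h)\norm{WYW}\leq C\norm{G}\sqrt{\nu t}\,\log d .
\end{align*}
Finally, $|z^*Bz|\leq\frac12t+\frac12|z^*Yz|$ and $t\leq\norm{G}\sqrt{\nu t}$. This proves the bound on $\gamma$. The bound on $N(\omega)$ follows from Theorem~\ref{thm:det}.
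\end{proof}

For coordinate directions the theorem applies directly, and only a permutation has to be stored. Rademacher directions replace the largest diagonal entry of the inverse by the average one. They require $d$ stored signs in addition.

From now on we write
\begin{align*}
\varrho=\frac{\norm{A}_F^2}{d\norm{A}^2}\in(0,1].
\end{align*}

\begin{corollary}[Rademacher directions]\label{cor:hadamard}
Let $d$ be a power of two and $d\varrho\geq C\log d$. Multiply the rows of the Walsh--Hadamard matrix by independent random signs, and let $x_1,\dots,x_d$ be its columns in random order. With probability at least $1-2/d$,
\begin{align*}
\min_\omega N(\omega)\leq C\kappa\,\big(\bar\kappa^2+\kappa^2/d\big)^{1/2}\log^{3/2}d .
\end{align*}
\end{corollary}
\begin{proof}
Each $x_i$ is a Rademacher vector. By (F4), except with probability $1/d$, all $i$ satisfy
\begin{align*}
\tfrac12\norm{A}_F^2\leq\norm{Ax_i}^2\leq2\norm{A}_F^2,\qquad x_i^TH^{-1}x_i\leq C\trace(H^{-1})\log d .
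\end{align*}
The vectors $x_i/\sqrt d$ are orthonormal. Hence $\norm{G}\leq2/\varrho$ and $1/\mu\leq2\varrho\kappa^2$, and
\begin{align*}
(G^{-1})_{ii}=d^{-2}\norm{Ax_i}^2\,x_i^TH^{-1}x_i\leq C\varrho\,(\bar\kappa^2+\kappa^2/d)\log d .
\end{align*}
Now apply Theorem~\ref{thm:order}.
\end{proof}

\subsection{Random orthonormal bases}

The counterpart of spherical directions is a uniformly (Haar) distributed orthogonal matrix $X=(x_1,\dots,x_d)$. It is too large to store under our memory constraint, but it is the model in which we can give a sharp answer. It also describes coordinate directions whenever the law of $A$ is invariant under orthogonal transformations from the right.

\begin{theorem}\label{thm:haar}
Let $X$ be Haar distributed, let $\delta\in(0,1)$, and put
\begin{align*}
\Phi(\omega)=\varrho\eta\,\kappa^2+\frac{\bar\kappa^2}{\varrho\eta}.
\end{align*}
\begin{enumerate}
\item There is $C$, depending only on $\delta$, with the following property. If $d\varrho\geq C\log d$, then with probability at least $1-\delta$ we have $N(\omega)\leq C\Phi(\omega)$ for all $\omega\in(0,2)$.
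\item For $\theta>0$ there are $c$ and $d_0$, depending only on $\delta$ and $\theta$, with the following property. If $d\geq d_0$ and
\begin{align}\label{eq:spread}
\frac1d\sum_{j=1}^d\Big(\frac{\sigma_j^2}{\sigma_1^2}-\varrho\Big)^2\geq\theta,
\end{align}
then with probability at least $1-\delta$ we have $N(\omega)\geq c\,\Phi(\omega)$ for all $\omega\in(0,2)$.
\end{enumerate}
The minimum of $\Phi$ is $2\kappa\bar\kappa$, and it is attained at $\eta=\bar\kappa/(\varrho\kappa)$.
\end{theorem}

Condition~\eqref{eq:spread} implies $\varrho\geq\theta$, so under this condition both parts apply for large $d$. For the proof we scale $A$ such that $\sigma_1=1$. Let $u_j$ be the right singular vectors, let $S_{ik}=\sign(i-k)$, and define the skew-symmetric matrix
\begin{align*}
J=\tfrac12X\big(S\circ(X^THX)\big)X^T .
\end{align*}
With $D=\diag(\norm{Ax_i}^2)$ we have
\begin{align}\label{eq:change}
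G=D^{-1/2}X^THXD^{-1/2},\qquad B=D^{-1/2}X^T(\tfrac12H+J)XD^{-1/2}.
\end{align}
The next two lemmas show that the entries of $J$ in the basis $(u_j)$ have size $d^{-1/2}$.

\begin{lemma}\label{lem:upper}
Let $d\geq4$. For all unit vectors $u,v\in\RR^d$ we have $\norm{\scp{u}{Jv}}_{\psi_2}\leq C/\sqrt d$.
\end{lemma}
\begin{proof}
Since $J$ is skew-symmetric, we may assume $u\perp v$. Put
\begin{align}\label{eq:pq}
p=X^Tu,\qquad q=X^Tv,\qquad P=\diag(p)\,S\diag(q).
\end{align}
Then $\norm{P}_F\leq1$, $\trace P=0$ and $2\scp{u}{Jv}=\scp{X^THX}{P}_F$.

Let $V$ be independent of $X$ and uniform on the group of rotations that fix $u$ and $v$. The matrix $VX$ is Haar distributed and has the same $p$ and $q$ as $X$. Thus $2\scp{u}{Jv}$ has the law of $f=\scp{V^THV}{XPX^T}_F$. For fixed $X$ this is a $2$-Lipschitz function on $SO(d-2)$, so (F3) gives $\norm{f-\EE_Vf}_{\psi_2}\leq C/\sqrt d$.

Let $\Pi$ be the orthogonal projection onto the span of $u$ and $v$. Then $\EE_V(V^THV)=\tau I+\Pi(H-\tau I)\Pi$ for some $\tau\in[0,1]$. As $\trace P=0$, the mean $\EE_Vf$ is a linear combination, with deterministic coefficients of modulus at most one, of the four numbers
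\begin{align*}
\sum_{i,k}S_{ik}\,p'_ip_i\,q_kq'_k,\qquad p',q'\in\{p,q\}.
\end{align*}
Such a sum is a multilinear form in four vectors and is bounded by the product of their norms. It is therefore a $4$-Lipschitz function of $X$. It changes sign when the order of the columns of $X$ is reversed, so its mean is zero. The law of $(p,q)$ does not change if $X$ is drawn from $SO(d)$. Hence (F3) gives $\norm{\EE_Vf}_{\psi_2}\leq C/\sqrt d$.
\end{proof}

\begin{lemma}\label{lem:lower}
Assume~\eqref{eq:spread} and let $\delta\in(0,1)$. There are $c$ and $d_0$, depending only on $\delta$ and $\theta$, such that $\PP(|\scp{u_j}{Ju_d}|\geq c/\sqrt d)\geq1-\delta$ for all $d\geq d_0$ and $j<d$.
\end{lemma}
\begin{proof}
We write $o(1)$ for quantities that tend to zero in probability as $d\to\infty$, uniformly in $A$ and $j$. Use~\eqref{eq:pq} with $u=u_j$ and $v=u_d$. Let $\mathcal E=\{p,q\}^\perp$ and $P_s=(P+P^T)/2$. Let $m_1$ and $m_2$ be the largest and the smallest eigenvalue of the compression of $P_s$ to $\mathcal E$, with orthonormal eigenvectors $w_1,w_2$ that depend only on $p$ and $q$.

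\emph{Step 1: $m_1-m_2\geq\frac14-o(1)$.} Split $\{1,\dots,d\}$ into four consecutive blocks whose sizes differ by at most one. Let $p^{(k)},q^{(k)}\in\RR^d$ be the restrictions of $p,q$ to block $k$. By (F3), their squared norms are $\frac14+o(1)$, and $\scp{p^{(k)}}{q^{(k)}}=o(1)$. The vectors
\begin{align*}
f=p^{(1)}-p^{(3)},\qquad g=q^{(2)}-q^{(4)}
\end{align*}
are orthogonal, have squared norms $\frac12+o(1)$, and have distance $o(1)$ from $\mathcal E$. Since $S$ is constant on each pair of distinct blocks,
\begin{align*}
\scp{f}{Pg}=\tfrac1{16}(-1+1-1-1)+o(1),\qquad\scp{g}{Pf}=o(1).
\end{align*}
So $\scp{f}{P_sg}=-\frac1{16}+o(1)$. The compression of $P_s-\frac12(m_1+m_2)I$ to $\mathcal E$ has norm $\frac12(m_1-m_2)$, and $\norm{P_s}\leq1$. Testing it with the projections of $f$ and $g$ onto $\mathcal E$ gives $\frac1{16}\leq\frac14(m_1-m_2)+o(1)$.

\emph{Step 2: an entry of size $d^{-1/2}$.} We have $X^THX=\sigma_j^2pp^T+\sigma_d^2qq^T+H'$, where $H'$ acts on $\mathcal E$. Given $p$ and $q$, it is a uniformly rotated copy of $\Lambda=\diag(\sigma_i^2)_{i\neq j,d}$. Hence $\scp{w_1}{H'w_2}$ has the law of $\scp{w}{\Lambda w'}$ for a uniformly distributed orthonormal pair $w,w'$ in $\RR^{d-2}$. Given $w$, this is a coordinate of a uniform unit vector in $\RR^{d-3}$, multiplied by
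\begin{align*}
\big(\norm{\Lambda w}^2-\scp{w}{\Lambda w}^2\big)^{1/2}\geq\sqrt\theta-o(1).
\end{align*}
Here we used (F3), \eqref{eq:spread}, and the fact that deleting two eigenvalues changes their variance by $O(1/d)$. The coordinate times $\sqrt d$ converges in law to a standard normal variable. For suitable $c_1=c_1(\delta,\theta)>0$ and large $d$, Steps~1 and~2 thus give
\begin{align}\label{eq:amplitude}
\PP\big((m_1-m_2)\,|\scp{w_1}{H'w_2}|\geq c_1/\sqrt d\big)\geq1-\delta/2 .
\end{align}

\emph{Step 3: no cancellation.} Conjugate $H'$ by a rotation through an independent uniform angle $\varphi$ in the plane of $w_1$ and $w_2$. This does not change the law of $2\scp{u_j}{Ju_d}=\scp{X^THX}{P_s}_F$. Evaluate $\scp{H'}{P_s}_F$ in an eigenbasis of the compression that contains $w_1$ and $w_2$. Only the two terms belonging to these vectors depend on $\varphi$, and the inner product takes the form
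\begin{align*}
a_0+a_1\cos(2\varphi-\varphi_0),\qquad a_1\geq(m_1-m_2)\,|\scp{w_1}{H'w_2}|,
\end{align*}
with $a_0,a_1,\varphi_0$ independent of $\varphi$. The cosine of a uniform angle lies in a given interval of length $2t$ with probability at most $C\sqrt t$. Choose $t$ with $C\sqrt t\leq\delta/2$. Together with~\eqref{eq:amplitude} this proves the lemma with $c=tc_1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:haar}]
Constants may depend on $\delta$, and in part~2 also on $\theta$. The function $x\mapsto\norm{Ax}$ is $1$-Lipschitz on the unit sphere and has mean square $\varrho$. By (F3) and $d\varrho\geq C\log d$, except with probability $\delta/2$ we have $\frac14\varrho I\mleq D\mleq4\varrho I$. In this event the substitution $z=D^{1/2}X^Ty$ in~\eqref{eq:change} yields
\begin{align}\label{eq:transfer}
\frac{\varrho\kappa^2}4\leq\frac1\mu\leq4\varrho\kappa^2,\qquad
\gamma\leq\frac2{\sqrt\varrho}\Big(\frac12+\max_{y\neq0}\frac{|y^*Jy|}{\norm{y}\norm{y}_H}\Big),\qquad
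\beta\geq\norm{H^{-1/2}JH^{-1/2}} .
\end{align}

\emph{Part 1.} Let $\lambda_1\leq\dots\leq\lambda_d$ be the eigenvalues of $H$ in increasing order. For $0\leq k\leq\lceil\log_2d\rceil$ let $\Pi_k$ project onto the first $\min\{2^k,d\}$ eigenvectors. The unit sphere of $\rg(\Pi_k)$ has a $\frac14$-net with at most $9^{2^k}$ points, and $\norm{\Pi_kJ\Pi_k}$ is at most twice the maximum of $|\scp{u}{Jv}|$ over pairs of net points~\cite[Section~4.4]{Vershynin}. By Lemma~\ref{lem:upper},
\begin{align*}
\PP\Big(\norm{\Pi_kJ\Pi_k}>t\sqrt{2^k/d}\Big)\leq2\cdot81^{2^k}\exp(-ct^22^k)
\end{align*}
with an absolute constant $c$. Choose $t=t(\delta)$ so that these probabilities sum to at most $\delta/2$, and assume that none of these events occurs.

For $y\in\CC^d$ and $k\geq1$ let $y_k=(\Pi_k-\Pi_{k-1})y$. Since $J$ is real and skew-symmetric and $\Pi_0$ has rank one, $\Pi_0J\Pi_0=0$. Telescoping and the Cauchy--Schwarz inequality give
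\begin{align*}
|y^*Jy|&=\Big|\sum_{k\geq1}\big(y_k^*J\Pi_ky+y^*\Pi_{k-1}Jy_k\big)\Big|\\
&\leq\frac{2t}{\sqrt d}\norm{y}\sum_{k\geq1}2^{k/2}\norm{y_k}
\leq2t\norm{y}\norm{y}_H\Big(\frac1d\sum_{k\geq1}\frac{2^k}{\lambda_{2^{k-1}+1}}\Big)^{1/2}.
\end{align*}
In the last sum, the term $k=1$ is $2/\lambda_2$. A term with $k\geq2$ is at most four times the sum of $1/\lambda_i$ over $2^{k-2}+1<i\leq2^{k-1}+1$. The sum is therefore at most $4\sum_{i\geq2}1/\lambda_i=4d\bar\kappa^2$. As $\bar\kappa^2\geq\frac12$, we obtain $\gamma^2\leq C\bar\kappa^2/\varrho$ from~\eqref{eq:transfer}. Theorem~\ref{thm:det} gives the claim.

\emph{Part 2.} Apply Lemma~\ref{lem:lower} with $\delta/4$, and call $j<d$ bad if $|\scp{u_j}{Ju_d}|<c/\sqrt d$. By Markov's inequality, except with probability $\delta/2$ the bad indices contribute at most half of $\sum_{j<d}\sigma_j^{-2}$. Then
\begin{align*}
\beta^2\geq\norm{H^{-1/2}JH^{-1/2}u_d}^2=\kappa^2\sum_{j<d}\frac{\scp{u_j}{Ju_d}^2}{\sigma_j^2}\geq\frac{c^2}2\kappa^2\bar\kappa^2 .
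\end{align*}
By~\eqref{eq:transfer}, $\beta^2\mu\geq c^2\bar\kappa^2/(8\varrho)$. Theorem~\ref{thm:det} gives the claim.
\end{proof}

\begin{remark}[Comparisons]\label{rem:compare}
Assume~\eqref{eq:spread}, let $d$ be large, and keep $\sigma_1=1$.
\begin{enumerate}
\item For fresh spherical directions, the number $\alpha$ of Lemma~\ref{lem:fresh} is at most $\EE(\sigma_d^2g_d^2/\sum_j\sigma_j^2g_j^2)$ with independent standard normal $g_j$. Drop the term $j=d$ from the denominator and use $1+2t\sigma_j^2\geq(1+2t)^{\sigma_j^2}$. This gives
\begin{align*}
\alpha\leq\sigma_d^2\int_0^\infty\prod_{j<d}(1+2t\sigma_j^2)^{-1/2}\,dt\leq\frac1{(d\varrho-3)\kappa^2}.
\end{align*}
So RD needs the work of order $\kappa^2$ sweeps under any prescribed relaxation. Replay gains a factor of order $\kappa/\bar\kappa$.
\item The argument of part~2 without the weights $\sigma_j^{-2}$ gives $\norm{Ju_d}\geq c$ with probability at least $1-\delta$. Testing~\eqref{eq:classical} with $z=D^{1/2}X^Tu_d$ shows that $\Gamma$ is at least of order $\kappa$. The classical condition therefore yields no bound better than $\kappa^2$.
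\end{enumerate}
\end{remark}

\section{Examples}

\subsection{Gaussian least squares problems}

With coordinate directions in their natural order, Algorithm~\ref{alg:replay} is textbook SOR for the normal equations.

\begin{corollary}\label{cor:gauss}
Let $A$ have independent standard normal entries, let $d/m\to y\in[\frac14,1)$, and take $x_i=e_i$. For $\delta\in(0,1)$ there are constants $c,C$, which depend on $\delta$ but not on $y$, such that for all large $d$, with probability at least $1-\delta$,
\begin{align*}
c\Big(\eta\kappa^2+\frac\kappa\eta\Big)\leq N(\omega)\leq C\Big(\eta\kappa^2+\frac\kappa\eta\Big)\qquad\text{for all }\omega\in(0,2).
\end{align*}
Thus $\min_\omega N(\omega)$ is of order $\kappa^{3/2}$, and this order is attained for $2-\omega$ of order $\kappa^{-1/2}$.
\end{corollary}
\begin{proof}
For an independent Haar matrix $X$, the matrix $AX$ has the law of $A$. We may thus apply Theorem~\ref{thm:haar} conditionally on $A$. By the Marchenko--Pastur and Bai--Yin theorems~\cite{BS}, the extreme eigenvalues of $H/m$ converge to $(1\pm\sqrt y)^2$. The eigenvalues have limiting mean $1$ and variance $y$, and their reciprocals have limiting mean $1/(1-y)$. Hence~\eqref{eq:spread} holds with $\theta=1/25$ with probability tending to one, $\varrho\to(1+\sqrt y)^{-2}$, and both $\kappa$ and $\bar\kappa^2$ converge to $(1+\sqrt y)/(1-\sqrt y)$.
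\end{proof}

For consistently ordered matrices Young's theory prescribes $\eta$ of order $\sqrt\mu$, which here is of order $1/\kappa$. By the corollary this choice needs order $\kappa^2$ sweeps for Gaussian matrices, as many as $\omega=1$.

\subsection{Structured problems}

The hypotheses of Young and Kahan concern the individual entries of $G$. The bound of Theorem~\ref{thm:order} is instead stable under spectral equivalence.

\begin{example}[Elliptic problems]
Let $G_0$ be a direct sum of a fixed number of copies of the five-point or seven-point Dirichlet Laplacian on a square or cubic grid with $n\geq2$ points per side, scaled to unit diagonal. Let $G$ be any symmetric matrix with unit diagonal and $c_1G_0\mleq G\mleq c_2G_0$. It may be dense and have entries of both signs. Then $\norm{G}\leq2c_2$, the eigenvalue $\mu$ is of order $n^{-2}$, and $G^{-1}\mleq G_0^{-1}/c_1$.

A diagonal entry of $G_0^{-1}$ is the expected number of visits of a simple random walk to its starting point before it leaves the grid. This number is $O(\log n)$ in two dimensions and $O(1)$ in three~\cite[Chapter~4]{Lawler}. By Theorem~\ref{thm:order}, SOR in a fixed random order needs $O(n\log^{3/2}n)$ and $O(n\log n)$ sweeps, respectively. With $\omega=1$, every order needs at least order $n^2$ sweeps. The constants depend on $c_1$, $c_2$ and the number of copies.
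\end{example}

\begin{example}[The order matters]
Let $d\geq5$ and let $\Pi$ be the rank two projection with entries $\Pi_{jk}=\frac2d\cos(2\pi(j-k)/d)$. Put
\begin{align*}
G=\frac1a\Big(I-\big(1-\tfrac1d\big)\Pi\Big),\qquad a=1-\tfrac2d\big(1-\tfrac1d\big).
\end{align*}
Then $G$ has unit diagonal, $\norm{G}\leq2$ and $\mu=1/(ad)$. From $G^{-1}=a(I+(d-1)\Pi)$ we get $\nu\leq3$. So a random order needs $O(\sqrt d\log d)$ sweeps.

Now take the natural order. The vector with entries $z_j=d^{-1/2}e^{2\pi\mathrm{i}j/d}$ has $\norm{z}_G^2=1/(ad)$ and
\begin{align*}
|z^*Kz|=\frac{1-1/d}{ad^2}\sum_{k=1}^{d-1}(d-k)\sin\frac{4\pi k}d=\frac{1-1/d}{2ad}\cot\frac{2\pi}d .
\end{align*}
Hence $\beta\geq(1+o(1))\,d/(4\pi)$. By Theorem~\ref{thm:det}, the natural order needs at least order $d$ sweeps for every $\omega$. The randomization in Theorem~\ref{thm:order} can therefore not be omitted.
\end{example}

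\end{document}
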